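# When Can Non-Regenerative MIMO Relays Replace the Equalizer? Exact Error Floors and Antenna Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**—For parallel non-regenerative multiple-input multiple-output (MIMO) relays and a fixed destination equalizer, the relaying matrices that minimize the mean square error (MSE) are known in closed form. This paper asks whether the resulting MSE vanishes at high signal-to-noise ratio (SNR) when the relays have fewer antennas than there are streams. For $n$ streams, generic flat channels and arbitrary numbers of relay antennas, we give an explicit formula for the codimension $\Delta$ of the space of end-to-end matrices that the relays can realize. Under i.i.d. Rayleigh fading, the mean error floor is exactly $\Delta/n$. With $M$ relays of $r$ antennas each, the floor disappears if and only if $r/n$ is at least $1$ for $M\le2$, at least $2/3$ for $M=3$, and at least $1/\sqrt M$ for $M\ge4$. We also give a necessary and sufficient condition for zero floor with an optimized block-diagonal equalizer, which decides when relays alone can neutralize multiuser interference. Finally, under Rayleigh fading, a sum power constraint and a fixed number of relays, we show that the thresholds are sharp for large arrays. Below them the limiting MSE per stream stays positive, and strictly above them it is of order $1/\mathrm{SNR}$.

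**Index Terms**—Error floor, free probability, generic rank, interference neutralization, MIMO, MMSE, non-regenerative relay.

## I. INTRODUCTION

Parallel relays cannot exchange their received signals, so their compound processing matrix is block-diagonal [1], [2]. Zhao and Champagne [1] found the MSE-optimal blocks in closed form for any equalizer that is fixed up to a complex gain. In their simulations the identity equalizer already performs well, which suggests that the relays can do the work of the receiver. However, every relay in those simulations has as many antennas as the source, and so could invert both hops on its own. With smaller relays, the closed form still applies, but it does not show whether the MSE tends to zero with the noise.

The usual guide is to count unknowns. An $n\times n$ response has $n^2$ entries, and a relay with $r_k$ antennas offers $r_k^2$ coefficients. Such a count leads to the familiar $K(K-1)+1$ single-antenna relays that separate $K$ user pairs [3]. One relay with $K$ antennas also suffices [4], and neutralization with direct links is studied in [5]. For several multi-antenna relays, the coefficient matrix is a block Khatri–Rao product. Sufficient conditions for its full rank use a generalized Kruskal rank [6] and have been applied to relaying in [7]. The count can be wrong. Three relays with three antennas each offer 27 coefficients for five streams, yet they realize only 24 of the 25 dimensions.

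In this paper, we determine the exact answer for all antenna numbers. The count needs a correction for each pair of relays having more than $n$ antennas in total, and any four relays having $2n$ antennas in total suffice (Theorem 5). A block-diagonal equalizer behaves like a set of extra relays whose matrices must be invertible, and this gives a complete feasibility criterion (Theorem 7). Since rank conditions say nothing about noise amplification, we then prove that in the Rayleigh model the same thresholds govern large arrays at an SNR that does not grow with $n$ (Theorems 10 and 12).

Several of the tools have precedents. The corank studied here is the dimension of a space of homomorphisms between general representations of a star quiver. Schofield's recursion [8] computes it for any one list of sizes, and inequality (5) below is his necessary condition for subrepresentations. Reineke [9] used that condition to obtain closed forms for Kronecker quivers. Counting small eigenvalues through an integer determinant follows Lück [10], and lower bounds by creation operators appear in [11]. To our knowledge, the closed form (4), the equalizer criterion, and the spectral gap up to the exact threshold (Proposition 11) are new.

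Section II states the problem. Sections III and IV treat fixed and block-diagonal equalizers, respectively. Section V deals with finite SNR, and Section VI concludes. Two longer proofs are given in the appendices.

We write $(a)_+=\max(a,0)$. The Euclidean norm of a vector is $|\cdot|$, while $\|\cdot\|_F$ and $\|\cdot\|$ are the Frobenius and operator norms. A property is *generic* if it holds on a nonempty Zariski-open set, and hence almost surely for channels with a joint density.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

### A. System Model

The source sends $s\in\mathbb C^n$ with zero mean and identity covariance. Relay $k$, $1\le k\le M$, uses $r_k\geq1$ antennas for both reception and transmission. It receives $H_ks+w_k$ and multiplies this vector by $F_k\in\mathbb C^{r_k\times r_k}$. The destination forms

$$\hat s=\eta^{-1}Q\Big(\sum_k G_kF_k(H_ks+w_k)+v\Big),$$

where $\eta$ is an adjustable complex gain. The noises are independent and white with variance $1/\rho$, and the total relay power is at most $n$. As in [1], there is no direct link, source precoder or symbol extension.

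A fixed $Q$ with orthonormal rows can be absorbed into the forward channels. Except in Section IV, we therefore take $Q=I_n$ and $G_k\in\mathbb C^{n\times r_k}$. In the *Rayleigh model*, all channel entries are independent $\mathcal{CN}(0,1/n)$ variables.

### B. Problem Formulation

Put $Y_k=F_k/\eta$ and choose $|\eta|$ as large as the power constraint allows. The minimum MSE of [1, Theorem 7] becomes

$$J(\rho)=\min_{Y}\Big\|\sum_kG_kY_kH_k-I\Big\|_F^2+\frac1\rho\sum_k\Big(\|G_kY_k\|_F^2+\|Y_kH_k\|_F^2+\frac{\|Y_k\|_F^2}{\rho}\Big).\tag{1}$$

Let $\mathcal L$ be the linear space of all matrices $\sum_kG_kY_kH_k$. After vectorization, it is the range of

$$T=[H_1^T\otimes G_1,\ \dots,\ H_M^T\otimes G_M].$$

As $\rho\to\infty$, $J(\rho)$ decreases to the *error floor*

$$J_\infty=\min_{X\in\mathcal L}\|X-I\|_F^2.\tag{2}$$

The floor is the same under positive per-relay budgets, because $\eta$ can scale any $Y$ into the feasible set.

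A *profile* $(n;\nu)$ consists of $n$ and a list of nonnegative block sizes $\nu_k$. To evaluate the following quantities, replace each $\nu_k$ by $\min(\nu_k,n)$, sort in decreasing order, and pad with zeros. Define the *overlaps* $e_{ij}=(\nu_i+\nu_j-n)_+$ and

$$\Phi=n^2-\sum_k\nu_k^2+\sum_{i<j}e_{ij}^2.\tag{3}$$

The profile is *saturated* if $\nu_1+\nu_2+\nu_3+\nu_4>2n$ or $\Phi<0$. Set

$$\Delta(n;\nu)=\begin{cases}0,&\text{if the profile is saturated},\\ \Phi,&\text{otherwise}.\end{cases}\tag{4}$$

## III. THE FIXED EQUALIZER

For $A_k,B_k\in\mathbb C^{n\times\nu_k}$, consider the map

$$\mathcal T(Y)=\sum_kA_kY_kB_k^T.$$

The relay problem has $A_k=G_k$ and $B_k=H_k^T$. Let $V_k$ and $W_k$ be the column spaces of $A_k$ and $B_k$.

An element of $\ker\mathcal T$ is called a *relation*. The *corank* of a profile is the generic codimension of the range of $\mathcal T$. The generic dimension $\kappa$ of the kernel therefore equals $|\nu|^2-n^2$ plus the corank. A profile is *full* if its corank is zero and, generically, some relation has every block $Y_k$ invertible. Empty blocks count as invertible.

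### A. Profiles Without Overlap

In this subsection, $\nu_k\le n$ for all $k$ and $\nu_i+\nu_j\le n$ for all $i\ne j$.

**Proposition 1:** For generic $V_k$, the following holds for every proper subspace $S\subset\mathbb C^n$. Let $u=n-\dim S$ and $t_k=\nu_k-\dim(S\cap V_k)$. If $|\nu|\ge n$, then $|t|\ge u$. If $|\nu|>n$, then $|t|>u$.

*Proof:* Let $m=\dim S$ and $s_k=\nu_k-t_k$. The subspaces $S$ of dimension $m$ form a variety of dimension $mu$. For fixed $S$, the condition $\dim(S\cap V_k)=s_k$ has codimension $s_k(u-t_k)$ in the Grassmannian of $V_k$. Hence, for generic $V_k$, the numbers $(m,s)$ can occur only if $\sum_k s_k(u-t_k)\le mu$, that is,

$$\sum_ks_kt_k\ge u\Big(\sum_ks_k-m\Big).\tag{5}$$

We claim that $|s|>m$ implies $|t|>u$. Put $\sigma=s/m$, and let $a\ge b$ be its two largest entries. Generic $V_k$ intersect pairwise trivially, so $a+b\le1$. Since $|\sigma|>1\ge a$, we have $b>0$. From $|\sigma|^2\le a^2+b(\sum_k\sigma_k-a)$, we obtain

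$$\sum_k\sigma_k-|\sigma|\ \ge\ \frac{(|\sigma|-a)(|\sigma|+a-b)}{b}\ >\ 1,$$

because $|\sigma|-a>b$ and $|\sigma|+a-b>1$. Thus $\sum_ks_k-m>|s|$. The claim now follows from (5) and the Cauchy–Schwarz inequality.

Consequently, $|t|\le u$ implies $|\nu|\le|s|+|t|\le m+u=n$, with strict inequality if $|t|<u$. ∎

**Proposition 2:** A profile without overlap has corank $(n^2-|\nu|^2)_+$. It is full if $|\nu|>n$.

*Proof:* Suppose first that $|\nu|\ge n$. Take a nonempty open set of pairs $(A,B)$ on which all blocks are injective, the kernel has dimension $\kappa$, and Proposition 1 holds for both $(V_k)$ and $(W_k)$. Over this set, the triples $(A,B,Y)$ with $\mathcal T(Y)=0$ form a vector bundle of dimension $2n\sum_k\nu_k+\kappa$. On a dense open part of the bundle, the following numbers are constant:

$$z_k=\nu_k-\operatorname{rank}Y_k,\qquad m=\operatorname{rank}[A_kY_k]_k,\qquad m'=\operatorname{rank}[B_kY_k^T]_k.$$

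Here $[\,\cdot\,]_k$ places the blocks side by side. Put $u=n-m$, $u'=n-m'$ and $R=\sum_k(\nu_k-z_k)$.

We bound the dimension of this part. The tuples $Y$ of the given ranks have dimension $|\nu|^2-|z|^2$. For fixed $Y$, change bases so that each $Y_k=\operatorname{diag}(I,0)$. The relation becomes $A_0B_0^T=0$, where $A_0$ and $B_0$ are $n\times R$ matrices of ranks $m$ and $m'$. In particular, $f=R-m-m'\ge0$. Such pairs have dimension $m(n+R-m)+m'(n+R-m-m')$, and hence codimension $n^2-uu'+f(u+u')$. It follows that

$$\kappa\le|\nu|^2-n^2+uu'-|z|^2.\tag{6}$$

Apply Proposition 1 to the column space $S$ of $A_0$, if it is proper. Since $t_k\le z_k$, we get $|z|\ge u$, and similarly $|z|\ge u'$. By (6), the corank is zero, and $|z|^2\le uu'$. If $|\nu|>n$, the strict part of Proposition 1 excludes $uu'>0$. Then $z=0$, so the profile is full.

If $|\nu|<n$, append $n^2-|\nu|^2$ blocks of size one. This creates no overlap, and the enlarged profile has $\kappa=0$ by the first case. The original profile then has $\kappa=0$ too. ∎

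### B. Removing the Overlaps

A block size $\nu_k>n$ can be *truncated* to $n$. Indeed, after changes of basis, the surplus columns of $A_k$ and $B_k$ vanish. The corank is unchanged, and an invertible block can be extended by an identity matrix. A second reduction, called *peeling*, removes one unit of overlap.

**Proposition 3:** Suppose that $n,\nu_i,\nu_j\ge1$ and $\nu_i+\nu_j>n$. Decreasing each of $n,\nu_i,\nu_j$ by one preserves the corank. If the new profile is full, so is the original one.

*Proof:* Let $\Omega$ be the open set on which $\mathcal T$ has maximal rank and both $[A_i\ A_j]$ and $[B_i\ B_j]$ have rank $n$. It is invariant under changes of basis.

Generically, $V_i\cap V_j\ne0$ and $W_i\cap W_j\ne0$. After changes of basis, the first columns of $A_i,A_j,B_i,B_j$ therefore all equal the first coordinate vector. Tuples in this normal form make up an affine space that meets $\Omega$. Delete the first row of every $A_k$ and $B_k$, and delete those four columns. This maps the affine space onto all tuples of the new profile. We can thus choose a normal form in $\Omega$ whose reduced tuple, with map $\mathcal T'$, is generic.

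Let $Y'$ be obtained from $Y$ by deleting the first row and column of $Y_i$ and $Y_j$. Deleting the first row and column of $\mathcal T(Y)$ gives $\mathcal T'(Y')$. By the two rank conditions, the deleted entries of $Y_i$ and $Y_j$ can produce every matrix supported on the first row and column. Hence the coranks agree, and every relation $Y'$ lifts to a relation $Y$.

Adding $\lambda$ to the $(1,1)$ entry of $Y_i$ and $-\lambda$ to that of $Y_j$ preserves the relation. If all blocks of $Y'$ are invertible, all blocks of $Y$ become invertible for large $\lambda$. The existence of such a relation is an open condition on $\Omega$, where the kernels form a vector bundle. ∎

A *pair relation* is a relation supported on two blocks $i$ and $j$. When all $\nu_k\le n$, these relations generically form a space isomorphic to $(V_i\cap V_j)\otimes(W_i\cap W_j)$, of dimension $e_{ij}^2$.

**Proposition 4:** Let all $\nu_k\le n$. A saturated profile is full. An unsaturated profile has corank $\Phi$, and generically all its relations are sums of pair relations.

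*Proof:* We first show that a profile is full whenever four of its entries are at most $n$ and sum to more than $2n$, whatever the other entries are.

Suppose that two of the four, $\nu_i$ and $\nu_j$, equal $n$. Then the corank is zero. Take $Y_i=\lambda I$, take all blocks other than $i$ and $j$ to be identities, and solve for $Y_j$. The solution is invertible for large $\lambda$. Otherwise, peel the two largest of the four. The hypothesis is preserved with $n-1$ in place of $n$, and induction applies.

From now on, the entries are sorted and $\nu_1+\dots+\nu_4\le2n$. Peeling a pair reduces its own overlap by one. It does not change $\nu_i+\nu_j-n$ for a pair sharing one index with it. If there is no overlap, Proposition 2 applies. Two cases remain.

*1) Triangle: $\nu_2+\nu_3>n$.* Here $\nu_1+\nu_4<n$, so the overlapping pairs are exactly $12$, $13$ and $23$. Let $w=2n-\nu_1-\nu_2-\nu_3\ge\nu_4$. Peeling all three overlaps gives $(2w;w,w,w,\nu_4,\dots)$, which has no overlap. Direct substitution in (3) gives

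$$\Phi=w^2-\sum_{k\ge4}\nu_k^2.\tag{7}$$

Propositions 2 and 3 show that the corank is $(\Phi)_+$ and that the profile is full if $\Phi<0$.

*2) Star: $\nu_2+\nu_3\le n$.* The overlapping pairs are $(1,k)$ for $2\le k\le p+1$, with $p\ge1$. Put $c=n-\nu_1$ and $h=\nu_1-\sum_{k\ge2}e_{1k}$. Then

$$\Phi=c^2+2ch-\sum_{k\ge2}\min(\nu_k,c)^2.\tag{8}$$

If $c=0$, both $\Phi$ and the corank vanish.

If $h\ge c>0$, peeling all overlaps gives

$$\big(c+h;\ h,\ \min(\nu_2,c),\ \min(\nu_3,c),\dots\big).$$

This profile has no overlap, and we conclude as in the triangle case.

Suppose finally that $c>0$ and $h<c$. For $p=1,2,3$, the difference $h-c$ equals $\nu_1-\nu_2$, $n-\nu_2-\nu_3$ and $2n-\nu_1-\dots-\nu_4$, respectively. All three are nonnegative, so $p\ge4$, and (8) gives $\Phi<0$. Peel until the first entry equals $c-1$. The ambient dimension is then $2c-1$, and four other entries are at least $c$, even after truncation. Their sum exceeds $2(2c-1)$, so the profile is full by the first step.

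It remains to describe the relations of an unsaturated profile. Its kernel has dimension

$$\kappa=|\nu|^2-n^2+\Phi=\sum_{i<j}e_{ij}^2.$$

The spaces of pair relations are independent. For a star, this is because each $k\ge2$ belongs to only one pair. For a triangle, it is because generically $V_1\cap V_2\cap V_3=0$. They therefore span the kernel. ∎

### C. The Error Floor

**Theorem 5:** Let $\Delta=\Delta(n;r)$.

1) For generic channels, $\dim\mathcal L=n^2-\Delta$, and $J_\infty=0$ if and only if $\Delta=0$.
2) In the Rayleigh model, $\mathrm E\{J_\infty\}=\Delta/n$.

*Proof:* The dimension follows from truncation and Proposition 4. On the set where $T$ has maximal rank, $I\in\mathcal L$ is a Zariski-closed condition. Replacing every $G_k$ by $UG_k$, with $U$ invertible, replaces $\mathcal L$ by $U\mathcal L$. If the condition held on the whole set, $\mathcal L$ would contain every invertible matrix. Hence it generically fails when $\Delta>0$.

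For 2), let $U$ be an independent Haar unitary matrix. The same replacement preserves the channel distribution, and it turns (2) into the squared distance from $U^H$ to $\mathcal L$. Since

$$\mathrm E\{\operatorname{vec}(U^H)\operatorname{vec}(U^H)^H\}=I_{n^2}/n,\tag{9}$$

the mean of this squared distance is $\Delta/n$. ∎

The first part also holds for any fixed $Q$ of full row rank, since the matrices $QG_k$ are then generic.

**Corollary 6:** For $M$ relays with $r=xn\le n$ antennas each, the mean Rayleigh floor per stream is as follows.

| $M$ | $x\le1/2$ | $x\ge1/2$ | Zero if and only if |
|---|---|---|---|
| $1$ | $1-x^2$ | $1-x^2$ | $x=1$ |
| $2$ | $1-2x^2$ | $2(1-x)^2$ | $x=1$ |
| $3$ | $1-3x^2$ | $(2-3x)_+^2$ | $x\ge2/3$ |
| $\ge4$ | $(1-Mx^2)_+$ | $0$ | $x\ge1/\sqrt M$ |

*Proof:* Substitute in (4) and divide by $n^2$. ∎

Among identical relays, counting unknowns thus fails precisely for $M=2$ and $M=3$. With unequal relays it can also fail for larger $M$. For example, with $n=10$ and $r=(8,4,4,1,1,1,1)$, there are exactly $100$ coefficients, but $\Delta=8$.

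## IV. BLOCK-DIAGONAL EQUALIZERS

Let the destination have $n$ antennas, and optimize $Q=\operatorname{diag}(Q_1,\dots,Q_K)$ along with the relays. The blocks have positive sizes $d_1+\dots+d_K=n$. The case $K=1$ is the joint design of [1]. For $K>1$, the model describes $K$ user pairs whose receivers do not cooperate, with $d_j$ antennas and streams for pair $j$. The floor is now

$$\inf_{Q,\ X\in\mathcal L}\|QX-I\|_F^2.$$

We may assume that $r_k\le n$.

**Theorem 7:** For generic channels, the following are equivalent.

1) The floor is zero.
2) The space $\mathcal L$ contains an invertible block-diagonal matrix with block sizes $d_1,\dots,d_K$.
3) The profile $(n;r_1,\dots,r_M,d_1,\dots,d_K)$ is saturated, or $\sum_k(r_k+d_j-n)_+\ge d_j$ for every $j$.

*Proof:* Let $E_j$ consist of the $d_j$ columns of $I_n$ that belong to user $j$. Append the blocks $(A,B)=(E_j,E_j)$ to the relay blocks. Statement 2) says that some relation of the enlarged family has all its user blocks invertible. Since $\sum_jd_j=n$, a generic family with the enlarged profile can be brought to this form by changes of basis. Proposition 4 therefore applies for generic channels.

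If the enlarged profile is saturated, 2) holds. Otherwise, all relations are sums of pair relations, and no two users overlap. The rank of user block $j$ is then at most $\sum_k(r_k+d_j-n)_+$, so the inequalities in 3) are necessary.

They are also sufficient. The intersections of the relays' spaces $V_k$ with that of user $j$ are generic subspaces of dimensions $(r_k+d_j-n)_+$, and the same holds for the $W_k$. If these dimensions sum to at least $d_j$, we can select subspaces of matching dimensions that decompose both user spaces as direct sums. The corresponding pair relations then add up to an invertible block $j$. Summing over $j$ gives 2).

Clearly 2) implies 1). Conversely, if 3) fails, then 2) fails on a nonempty Zariski-open set $\mathcal O$ of channels. Suppose that a channel in $\mathcal O$ has zero floor. Then $QX=I+N$ with $N$ arbitrarily small, and $X(I+N)^{-1}=Q^{-1}$ is invertible and block-diagonal. This matrix is realizable with the backward channels $H_k(I+N)^{-1}$. For small $N$, the perturbed channel is still in $\mathcal O$, a contradiction. ∎

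**Corollary 8:** For generic channels:

1) The relays can separate $K$ single-antenna pairs if and only if $\Delta(K;r)\le K-1$.
2) A set of $M\ge4$ relays with $r$ antennas each can separate $K\ge2$ pairs with $d$ antennas and streams each if and only if $Mr^2>K(K-1)d^2$.

*Proof:* 1) Here $n=K$. Both conditions hold if some $r_k\geq n$. Otherwise the users create no overlap, and appending them lowers $\Phi$ by $K$. The four largest entries of the enlarged profile can sum to more than $2n$ only if those of $r$ sum to at least $2n$. In that event $\Delta(n;r)=0$; the case of equality is checked at the start of Section V. Thus the enlarged profile is saturated exactly when $\Delta(n;r)<K$.

2) Here $n=Kd$. Both conditions hold if $r>n/2$. Otherwise there is no overlap, and $\Phi=n^2-Kd^2-Mr^2$. ∎

For instance, three relays with five antennas each have $75$ coefficients, more than the $73$ required by counting for nine single-antenna pairs. They nevertheless cannot separate these pairs, because $\Delta=9$.

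## V. FINITE SNR AND LARGE ARRAYS

Throughout this section, the channels follow the Rayleigh model and $M$ is fixed. For real $x_k\ge0$, put $\delta(x)=\Delta(1;x)$. By homogeneity, $\Delta(n;r)/n^2=\delta(r/n)$.

The function $\delta$ is continuous. To see this, it suffices to check that $\Phi\le0$ when $\nu_1+\dots+\nu_4=2n$. If $\nu_2+\nu_3>n$, then $w=\nu_4$ in (7). Otherwise $\nu_2,\nu_3,\nu_4\ge c$ and $h\le c$ in (8). Both identities hold for real entries, which proves the assertion. Since more antennas cannot reduce $\dim\mathcal L$, the function $\delta$ is also nonincreasing in each coordinate.

Let $\lambda_1\ge\dots\ge\lambda_{n^2}$ be the eigenvalues of $TT^H$, and set

$$\Lambda=1+\max_k\big(\|G_k\|^2+\|H_k\|^2\big).$$

For $\rho\ge1$, the second term of (1) is at most $(\Lambda/\rho)\sum_k\|Y_k\|_F^2$. Minimizing the resulting bound gives

$$J(\rho)\le\operatorname{vec}(I)^H(I+\rho TT^H/\Lambda)^{-1}\operatorname{vec}(I).$$

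The replacement $G_k\to UG_k$ leaves $\Lambda$ unchanged, so (9) yields

$$\frac{\mathrm E\{J(\rho)\}}n\le\mathrm E\Big\{\frac1{n^2}\sum_i\frac1{1+\rho\lambda_i/\Lambda}\Big\}.\tag{10}$$

### A. Uniform Convergence to the Floor

Below, $C_M$ denotes constants that depend only on $M$.

**Proposition 9:** For all $n$ and $r$, and $0<\varepsilon\le e^{-2}$,

$$\frac{\mathrm E\,\#\{i:\lambda_i<\varepsilon\}}{n^2}\le\delta(r/n)+C_M\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}.$$

*Proof:* See Appendix A. ∎

**Theorem 10:** For all $n$ and $r$, and $\rho\ge e^4$,

$$\delta(r/n)\le\frac{\mathrm E\{J(\rho)\}}n\le\delta(r/n)+C_M\frac{\log\log\rho}{\log\rho}.$$

*Proof:* The lower bound follows from $J\ge J_\infty$ and Theorem 5. For the upper bound, use at most $n$ antennas at each relay, so that $\mathrm E\{\Lambda\}\le C_M$. Apply Proposition 9 with $\varepsilon=\rho^{-1/2}$. Each term of (10) with $\lambda_i\ge\varepsilon$ is at most $\Lambda\rho^{-1/2}$. ∎

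### B. The Decay Rate Above the Threshold

Let $n\to\infty$ with $r_k/n\to x_k>0$. We recall the following facts from [12].

- Independent Wishart matrices distributed as $G_kG_k^H$ converge in expected normalized mixed moments to free elements $a_k$ of a tracial von Neumann algebra $(\mathcal A,\tau)$. Each $a_k$ is free Poisson with rate $x_k$.
- Rates add under free summation.
- A free Poisson element of rate $X>1$ is bounded below by $(\sqrt X-1)^2$.

We have $TT^H=\sum_k(H_k^HH_k)^T\otimes G_kG_k^H$, and the expected mixed moments factor between the two hops. Hence the expected eigenvalue distribution of $TT^H$ converges weakly to the compactly supported distribution of

$$\Gamma(x)=\sum_ka_k\otimes a_k\quad\text{under }\tau\otimes\tau.$$

Say that $x$ is *strictly above the threshold* if $\delta(y)=0$ for some $y$ with $0<y_k<x_k$ for all $k$.

**Proposition 11:** If $x$ is strictly above the threshold, then $\Gamma(x)\ge\gamma$ for some constant $\gamma>0$.

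*Proof:* See Appendix B. ∎

**Theorem 12:** Let $n\to\infty$ with $r_k/n\to x_k>0$.

1) For every $\rho$, $\liminf_n\mathrm E\{J(\rho)\}/n\ge\delta(x)$.
2) If $x$ is strictly above the threshold, there is a constant $C(x)$ such that, for all $\rho\ge1$,

$$\frac1{1+\rho\sum_kx_k}\le\liminf_n\frac{\mathrm E\{J(\rho)\}}n\le\limsup_n\frac{\mathrm E\{J(\rho)\}}n\le\frac{C(x)}\rho.$$

*Proof:* Part 1) follows from Theorem 5 and the continuity of $\delta$.

For 2), a linear receiver with direct access to all relay observations has MSE at least $\operatorname{tr}(I+\rho\sum_kH_k^HH_k)^{-1}$. Jensen's inequality gives the lower bound.

For the upper bound, $\Lambda\le\Lambda_0=2+2\max_k(1+\sqrt{x_k})^2$ with probability tending to one. The summands of (10) are bounded by one. Weak convergence and Proposition 11 therefore bound the upper limit by $1/(1+\rho\gamma/\Lambda_0)$. ∎

For example, $M\ge4$ identical relays with any antenna ratio above $1/\sqrt M$ attain the same order $1/\rho$ as a fully cooperating receiver, although the destination only adjusts a scalar gain.

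## VI. CONCLUSION

For generic channels, formula (4) determines when parallel relays can equalize a MIMO link on their own, and under Rayleigh fading it gives the exact mean error floor. The same formula, applied with the receivers as additional blocks, leads to the criterion for block-diagonal equalizers. For large Rayleigh arrays, the algebraic threshold separates a positive floor from an MSE of order $1/\mathrm{SNR}$. Our proof does not give an explicit value of $C(x)$. Exactly at the threshold, it gives only the logarithmic bound of Theorem 10, and the true rate there remains open.

## APPENDIX A
## PROOF OF PROPOSITION 9

Deleting antennas decreases $TT^H$, so we may assume that $r_k\le n$. Let $q=\lceil\log(1/\varepsilon)\rceil$. If $n<q^2$, set $n_0=n$ and $\ell=1$. Otherwise, set $n_0=q$ and $\ell=\lfloor n/q\rfloor\ge q$. Put $\nu_k=\lfloor r_k/\ell\rfloor$. In both cases,

$$\nu_k\le n_0\le q^2,\qquad n_0\ell\le n\le2n_0\ell.$$

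Keep $n_0\ell$ source and destination coordinates, and $\nu_k\ell$ antennas at relay $k$. By Theorem 5 and homogeneity, the resulting submatrix of $T$ has generic rank $R=\ell^2R_0$, where $R_0=n_0^2-\Delta(n_0;\nu)$. Nothing is deleted if $n<q^2$. Otherwise, at most $2nq$ rows and $2Mn\ell$ columns are deleted. Thus

$$R\ge n^2-\Delta(n;r)-4Mn^2/q.\tag{11}$$

If $R=0$, this already proves the result.

Let $a$ and $b$ list the forward and backward channel entries for the small profile $(n_0;\nu)$. Its coefficient matrix has a nonzero $R_0\times R_0$ minor $P(a,b)$. This polynomial has integer coefficients and is homogeneous of degree $R_0$ in each of $a$ and $b$. By Parseval's identity, $|P|\ge1$ at some point with unimodular coordinates. Normalizing that point gives unit vectors $\hat a,\hat b$ with

$$|P(\hat a,\hat b)|\ge(Mn_0^2)^{-R_0}.$$

Partition the retained parts of $G_k$ and $H_k^T$ into $\ell\times\ell$ blocks $Z_\alpha$ and $Z'_\beta$. In the chosen minor, replace every entry $a_\alpha b_\beta$ by $Z'_\beta\otimes Z_\alpha$. Up to sign, the resulting determinant $D$ is an $R\times R$ minor of $T$.

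Gaussian orthogonal decomposition gives

$$Z_\alpha=\hat a_\alpha Z+N_\alpha,\qquad Z'_\beta=\hat b_\beta Z'+N'_\beta.$$

Here $Z$ and $Z'$ have independent $\mathcal{CN}(0,1/n)$ entries. The remainder $(N,N')$ is independent of them, and its law is invariant under multiplication by a phase. If the remainder is multiplied by $\zeta\in\mathbb C$, then $\log|D|$ is subharmonic in $\zeta$. Comparing its mean on $|\zeta|=1$ with its value at zero yields

$$\mathrm E\log|D|^2\ge\ell^2\log|P(\hat a,\hat b)|^2+2R_0\ell\,\mathrm E\log|\det Z|^2.$$

The digamma function satisfies $\psi(j)\ge\log j-1/j$, so

$$\mathrm E\log|\det Z|^2=\sum_{j=1}^{\ell}\psi(j)-\ell\log n\ge-\ell\,(2+\log 2n_0).$$

Therefore $\mathrm E\log|D|^2\ge-C_Mn^2\log q$.

Let $L$ count the indices $i\le R$ with $\lambda_i<\varepsilon$. Since $|D|^2\le\prod_{i\le R}\lambda_i$,

$$L\log(1/\varepsilon)\le-\log|D|^2+\sum_i\log(1+\lambda_i).$$

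Also, $\mathrm E\sum_i\lambda_i=\sum_kr_k^2\le Mn^2$. Hence $\mathrm E\{L\}\le C_Mn^2\log q/\log(1/\varepsilon)$. At most $n^2-R+L$ eigenvalues are below $\varepsilon$, and (11) completes the proof. ∎

## APPENDIX B
## PROOF OF PROPOSITION 11

We set aside a small share of every relay's antennas. The remaining antennas control all but a subspace of small trace, and the reserved antennas, being free from them, control that subspace.

### A. An Inequality for a Free Element

Let $a'$ be free Poisson with rate $\alpha\le1$, and free from a von Neumann subalgebra $\mathcal A_0$. Suppose that $X\in\mathcal A_0\,\bar\otimes\,\mathcal A$ satisfies $\|(\tau\otimes\mathrm{id})(XX^*)\|\le\theta$. We claim that

$$X^*(a'\otimes1)X\ge\frac\alpha2X^*X-\theta.\tag{12}$$

Enlarge $\mathcal A_0$ to a tracial von Neumann algebra $\mathcal D$ containing a projection $p$ of trace $\alpha$. On the full Fock space over $\mathcal D$, there are isometries $\ell_1,\ell_2$ with $\ell_i^*d\ell_i=\tau(d)$ and $\ell_1^*d\ell_2=0$ for $d\in\mathcal D$. The element $c=\ell_1+\ell_2^*$ is circular and free from $\mathcal D$, and the vacuum state is a faithful trace on the von Neumann algebra generated by $\mathcal D$ and $c$ [13]. Moreover, $c^*pc$ is free Poisson with rate $\alpha$ and free from $\mathcal D$ [12]. We may therefore take $a'=c^*pc$.

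For every vector $\xi$,

$$\|(p\ell_1\otimes1)X\xi\|^2=\alpha\|X\xi\|^2.$$

On the other hand,

$$\|(p\ell_2^*\otimes1)X\|^2\le\|(\ell_2^*\otimes1)XX^*(\ell_2\otimes1)\|\le\theta.$$

The inequality $\|u+v\|^2\ge\frac12\|u\|^2-\|v\|^2$ now gives (12).

### B. The Spectral Gap

Choose $0<\alpha\le1$ with $x_k^0=x_k-\alpha>y_k$ for all $k$. Then $\delta(x^0)=0$. Since $\delta(y)=0$ forces $\sum_ky_k\ge1$, we also have $\sum_kx_k^0>1$.

Write $a_k=a_k^0+a_k'$, where the $2M$ summands are free Poisson elements with rates $x_k^0$ and $\alpha$, and are freely independent. Let $\mathcal A_0$ be the von Neumann algebra generated by the $a_k^0$. Then $\sum_ka_k^0\ge\beta$ for some $\beta>0$. Put $\Gamma=\Gamma(x)$ and $\Gamma_0=\sum_ka_k^0\otimes a_k^0$. Expanding $\Gamma$ into positive terms shows that it dominates each of

$$\Gamma_0,\qquad\sum_ka_k'\otimes a_k^0,\qquad\sum_ka_k^0\otimes a_k',\qquad a_1'\otimes a_1'.$$

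By Proposition 9 and weak convergence, the distribution of $\Gamma_0$ has no atom at zero. Thus the spectral projection $\Pi=1_{[0,t]}(\Gamma_0)$ has trace tending to zero as $t\downarrow0$.

Fix $\theta>0$ so small that $\omega=\big(4(M+1)\theta/(\alpha\beta)\big)^{1/2}$ satisfies

$$\frac\alpha4(1-\omega)-\|\Gamma\|^{1/2}\omega>\sqrt\theta.\tag{13}$$

This choice does not depend on $t$. Set $b_k=(a_k^0)^{1/2}$ and

$$h_k=b_k\,(\tau\otimes\mathrm{id})(\Pi)\,b_k,\qquad g_k=1_{(\theta,\infty)}(h_k).$$

Markov's inequality gives $\tau(g_k)\le\|a_k^0\|\,(\tau\otimes\tau)(\Pi)/\theta$. Choose $t>0$ so that $\sum_k\tau(g_k)\le\alpha/4$.

Apply (12) with $a'=a_k'$ and $X=(1\otimes(1-g_k)b_k)\Pi$. Its hypothesis holds because $(1-g_k)h_k(1-g_k)\le\theta$. Summing over $k$ and compressing by $\Pi$ gives

$$\Pi\Gamma\Pi\ge\frac\alpha2\Pi(1\otimes B)\Pi-M\theta\Pi,\qquad B=\sum_kb_k(1-g_k)b_k.\tag{14}$$

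The positive operator $B$ differs from $\sum_ka_k^0\ge\beta$ by an operator whose support has trace at most $\alpha/4$. The range of $g=1_{[0,\beta)}(B)$ meets the kernel of that difference trivially. Hence $\tau(g)\le\alpha/4$. We also have $g\in\mathcal A_0$ and $B\ge\beta(1-g)$.

Suppose that a unit vector $\xi$ in the range of $\Pi$ has $\langle\xi,\Gamma\xi\rangle\le\theta$. By (14),

$$\|(1\otimes(1-g))\xi\|^2\le\omega^2/2.$$

Both $\Gamma$ and $\Pi$ are invariant under exchange of the tensor factors. The same bound therefore holds for $(1-g)\otimes1$, and so $\|\xi-(g\otimes g)\xi\|\le\omega$.

Next, (12) with $X=g\otimes1$ and with $\tau(g)$ in place of $\theta$ gives $ga_1'g\ge(\alpha/4)g$. Consequently,

$$(g\otimes g)\,\Gamma\,(g\otimes g)\ge(\alpha/4)^2\,g\otimes g.$$

It follows that $\|\Gamma^{1/2}\xi\|\ge(\alpha/4)(1-\omega)-\|\Gamma\|^{1/2}\omega$. By (13), this contradicts the choice of $\xi$. We have proved that $\Pi\Gamma\Pi\ge\theta\Pi$.

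Finally, $\Gamma\ge\Gamma_0\ge t(1-\Pi)$. For any vector $\xi$, we therefore have

$$\|(1-\Pi)\xi\|\le t^{-1/2}\|\Gamma^{1/2}\xi\|$$

and

$$\sqrt\theta\,\|\Pi\xi\|\le\|\Gamma^{1/2}\Pi\xi\|\le\big(1+\sqrt{\|\Gamma\|/t}\,\big)\|\Gamma^{1/2}\xi\|.$$

Together, these bounds show that $\Gamma$ is bounded below by a positive constant. ∎
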